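# The Saturation Order of the Sub-sampled Gaussian Laplacian Pyramid

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian pyramid learns a function level by level, regressing each residual on Gaussians of half the previous bandwidth. In a streaming setting, the Gaussians are centred at landmarks whose spacing is proportional to the bandwidth. A single level of this kind does not converge as the spacing shrinks, whereas the pyramid without sub-sampling can converge faster than every power of the bandwidth.

In this paper we determine what happens when the two are combined. Let $\gamma$ be the ratio of the bandwidth to the covering radius of the landmarks. On every closed manifold, and for arbitrary scattered landmarks, the pyramid converges with a positive algebraic order. With a suitable ridge, this order is at least
$$\Big(\frac{3\pi^2}{32\ln 2}-o(1)\Big)\gamma^2\qquad(\gamma\to\infty).$$
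On flat tori of every dimension the constant is exact: no rule that fits the levels in sequence can guarantee more, for any non-zero target. For cover-tree landmarks on a torus, even a joint fit of all levels approximates the constant function only with order $O(1+\gamma^2)$.

As a consequence, a one-pass pyramid attains the minimax regression rate for every smoothness below its order of convergence.

## 1 Introduction

Kernel ridge regression (KRR) with a Gaussian kernel requires a choice of bandwidth and one basis function per sample. Both are obstacles when the data arrive in a stream. The Laplacian pyramid (LP) [17] removes the first by fitting residuals at geometrically decreasing bandwidths. Nyström sub-sampling [18] removes the second by keeping only a set of landmarks as centres.

Oslandsbotn, Kereta, Naumova, Freund and Cloninger [16] combined the two in the algorithm StreaMRAK. Its landmarks come from a cover tree, so that their spacing is tied to the bandwidth at every level. The convergence theorem in [16] concerns the training points and omits the sub-sampling. The generalization error of the sub-sampled pyramid is left open there, as is the benefit of refitting earlier levels.

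The two ingredients suggest opposite answers. When the ratio of bandwidth to spacing is fixed, a single level of Gaussians has an error floor that refinement does not lower [14]. When each level is a full Gaussian convolution, the pyramid converges faster than every power of the bandwidth for smooth targets [3, 8]. We show that the sub-sampled pyramid converges algebraically, with an order that is quadratic in this ratio.

The mechanism can be described informally. Landmarks with covering radius $h$ resolve frequencies up to $\pi/(2h)$. Fitting a wave of frequency $\omega$ by Gaussians of bandwidth $\gamma h$ can create a spurious wave at this cut-off, with relative amplitude $\exp(-\frac{\gamma^2}{2}(\frac{\pi^2}{4}-h^2\omega^2))$. The next level sees the spurious wave at half of its own cut-off, and the process repeats. Each level therefore multiplies the error by $\exp(-3\pi^2\gamma^2/32)=2^{-\kappa\gamma^2}$, where
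$$\kappa:=\frac{3\pi^2}{32\ln2}\approx1.335 .$$

### 1.1 Setting

The input space $\mathcal X$ is either a compact connected smooth $d$-dimensional submanifold of $\mathbb R^D$ without boundary, or the flat torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. We use the kernel
$$k_r(x,y)=(2\pi r^2)^{-d/2}\exp\big(-|x-y|^2/(2r^2)\big).$$
On a submanifold, distances are those of $\mathbb R^D$. On the torus, the kernel is summed over the periodic copies of $y$.

The inputs have law $\mu$, whose density with respect to volume lies between constants $0<p_-\le p_+<\infty$. The density need not be continuous. The samples $(x_i,y_i)$ are i.i.d. with $y_i=f(x_i)+\varepsilon_i$, where the noise has conditional mean zero and bounded conditional variance.

### 1.2 Contribution and comparison to related work

Our results have three parts.

- **(C1)** The sub-sampled pyramid converges algebraically for every ratio $\gamma>0$. Its order is at least $(\kappa-o(1))\gamma^2$, both for ridge regression and for interpolation (Thm. 3.1).
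- **(C2)** The constant $\kappa$ is optimal among all sequential fitting rules (Thm. 3.2). Saturation persists for every separated family of landmarks, even if all levels are refitted jointly (Thm. 3.4).
- **(C3)** Below the order in (C1), a one-pass estimator attains the minimax rate with no logarithmic loss (Thm. 3.6).

We now compare these results with earlier work.

Multilevel interpolation with scaled kernels goes back to Floater and Iske [4]. The results closest to (C1) are those of Le Gia, Sloan and Wendland [13] and Wendland [23]. They treat kernels of finite smoothness and assume sufficiently fast refinement. Recent adaptive and greedy variants build on the same framework [1, 10], and quasi-interpolation is treated in [5]. We borrow from [13, 23] the idea of proving a contraction between level-dependent norms.

For Gaussians, multilevel interpolation was studied numerically in [6]. Hubbert and Levesley analysed multilevel convolution [8] and gave error estimates for quasi-interpolation on uniform grids [9]. Leeb [12] proved convergence at the data, and stability bounds, for the pyramid of kernel smoothers. To our knowledge, no convergence rate was known for Gaussians on scattered landmarks at a fixed ratio $\gamma$. We obtain the constant $\kappa$ by combining Beurling's sampling theorem [2, 15] with the duality argument that Schaback used for superconvergence [19].

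We know of no earlier result of the type (C2). Classical saturation [14] concerns a single level, and the purpose of the pyramid is to let later levels cancel that error. Our lower bounds limit how much cancellation is possible.

Concerning (C3), Hamm and Steinwart [7] obtain the minimax rate on smooth manifolds up to a factor $\log^{d+1}n$. They use one bandwidth and all $n$ samples as centres.

### 1.3 Organization of the paper

Section 2 defines the pyramid. Section 3 states and discusses the results, and Section 4 lists remaining questions. Appendix A collects preparatory material and Appendix B contains the proofs.

### 1.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal X)$, and add the subscript $\mu$ for $L^2(\mu)$. Let $\Lambda=\sqrt{-\Delta}$, where $\Delta$ is the Laplace–Beltrami operator. The Sobolev norm is $\|f\|_{W^s}=\|(1+\Lambda)^sf\|$. On the torus, $\widehat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$.

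Unless stated otherwise, positive constants $c,C$ may depend on $\mathcal X$ and on all fixed parameters. They never depend on the level, the sample size or the landmarks.

## 2 The sub-sampled Laplacian pyramid

### 2.1 Landmarks

Fix $h_0\in(0,1]$, $\gamma>0$ and $\theta\in(0,1]$. Level $l\ge0$ has resolution $h_l=2^{-l}h_0$, bandwidth $r_l=\gamma h_l$, and a finite set of landmarks $Z_l\subset\mathcal X$. The sets need not be nested. We consider two conditions.

- **(I1)** *(Covering)* For every $l$, each point of $\mathcal X$ is within distance $h_l$ of $Z_l$.
- **(I2)** *(Separation)* For every $l$, distinct points of $Z_l$ are at distance at least $\theta h_l$.

Maximal $h_l$-separated sets, which model the completed levels of a cover tree, satisfy both with $\theta=1$. Taking the bandwidth equal to the radius of the tree, as in [16], corresponds to $\gamma=1$.

Let $\mathcal H_l$ be the reproducing kernel Hilbert space of $k_{r_l}$ on $\mathcal X$, and let $V_l=\operatorname{span}\{k_{r_l}(\cdot,z):z\in Z_l\}$.

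### 2.2 Fitting rules

**Definition 2.1.** A *pyramid* for $f$ is a sequence $F_L=v_0+\dots+v_L$ with $v_l\in V_l$. Its residuals are $e_L=f-F_L$, with $F_{-1}=0$. A *sequential rule* is any map, linear or not, that selects $v_l$ from knowledge of $f$ and $Z_0,\dots,Z_l$.

The two standard rules have the form $v_l=S_le_{l-1}$. The *ridge rule*, with parameter $\lambda>0$, is
$$S_le=\operatorname*{argmin}_{v\in V_l}\ \|e-v\|_\mu^2+\lambda\|v\|_{\mathcal H_l}^2 .\tag{2.1}$$
For the kernel without its normalizing factor, this is a ridge of size $\lambda(2\pi r_l^2)^{d/2}$. The *interpolation rule* is $S_l=I_l$, where $I_le$ is the element of $V_l$ that agrees with $e$ on $Z_l$.

### 2.3 The streaming estimator

Suppose that the stream has length $n$ and the target has smoothness $s$. Fix $\theta<1$ and put
$$\delta=n^{-s/(2s+d)},\qquad n_l=\lceil2^{ld}\delta^{-2}\rceil .$$
Let $L$ be the largest integer with $n_0+\dots+n_L\le n/2$.

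During the first $\lfloor n/2\rfloor$ samples, an input is added to $Z_l$, for $l\le L$, if it is at distance at least $\theta h_l$ from all current points of $Z_l$. The levels are then trained in order. Level $l$ reads the next $n_l$ samples and sets
$$v_l=\operatorname*{argmin}_{v\in V_l}\ \frac1{n_l}\sum_i\big(y_i-F_{l-1}(x_i)-v(x_i)\big)^2+\lambda\|v\|_{\mathcal H_l}^2 .\tag{2.2}$$
As in [16], the normal equations are accumulated one sample at a time, so no sample is read twice.

## 3 Analysis

We first bound the order of convergence from below and then from above. We then turn to the generalization error.

### 3.1 Convergence of the pyramid

We seek the estimate
$$\|f-F_L\|\le C\,h_L^s\,\|f\|_{W^s}\qquad\text{for all }L\ge0\text{ and }f\in W^s.\tag{3.1}$$

**Theorem 3.1.** *Assume (I1).*

*(a) For all $\gamma,\lambda>0$ there is $s_0>0$, independent of the landmarks, such that the ridge rule satisfies (3.1) for $0<s<s_0$.*

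*(b) Fix $0<\Omega<\pi/2$. There are $\gamma_0=\gamma_0(d,\Omega,p_\pm)$ and $C_0=C_0(p_\pm)$ such that, for $\gamma\ge\gamma_0$ and $\lambda=e^{-\Omega^2\gamma^2/2}$, one can take*
$$s_0=\frac{3\Omega^2}{8\ln2}\,\gamma^2-C_0 .$$

*(c) If (I2) also holds, then for $\gamma$ and $s_0$ as in (b) the interpolation rule satisfies (3.1) for $d/2<s<s_0$.*

Letting $\Omega$ tend to $\pi/2$ gives the order $(\kappa-o(1))\gamma^2$. The leading term does not depend on the manifold, its dimension, the ambient dimension or the density.

### 3.2 Saturation of the pyramid

**Theorem 3.2.** *Let $\mathcal X=\mathbb T^d$ and $\gamma>0$. For every sequential rule and every non-zero $f\in L^2$, there are landmarks satisfying (I1), and (I2) for some $\theta>0$, such that*
$$\|f-F_L\|\ge c_f\,h_L^{\,\kappa\gamma^2+C\ln(2+\gamma)}\qquad\text{for all }L .$$
*Here $c_f>0$ and $C$ is an absolute constant.*

Define the *saturation order* $s^*(\gamma)$ on $\mathbb T^d$ as the supremum of all $s$ for which some sequential rule achieves $\|f-F_L\|=O(h_L^s)$ for every smooth $f$ and all landmarks satisfying (I1). The two theorems together give our main conclusion.

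**Corollary 3.3.** *In every dimension, $0<s^*(\gamma)<\infty$ for all $\gamma>0$, and*
$$\lim_{\gamma\to\infty}\frac{s^*(\gamma)}{\gamma^2}=\frac{3\pi^2}{32\ln 2}.$$

Thus ridge regression on the residuals is, to leading order, the best possible sequential rule.

Theorem 3.2 leaves two possible ways around saturation: choosing the landmarks well, and revising earlier levels. The next theorem shows that neither can improve on quadratic growth.

**Theorem 3.4.** *Let $\mathcal X=\mathbb T^d$, assume only (I2), and let $f$ be a non-zero trigonometric polynomial. Then, for all $L$,*
$$\inf_{v\in V_0+\dots+V_L}\|f-v\|\ge c_f\,h_L^{\,s^\dagger},\qquad s^\dagger=C_d\,(1+\gamma^2/\theta^2).$$
*Here $C_d$ depends only on $d$, and $c_f>0$ does not depend on $L$ or on the landmarks.*

The theorem applies to $f\equiv1$. Since (I2) passes to subsets, it also covers landmark sets that have been damped or thinned as in [16].

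### 3.3 Uniform grids

The constant $\kappa$ describes the worst case over landmarks. For the classical scheme on nested grids, we can compute the leading term as well.

**Proposition 3.5.** *Let $\mathcal X=\mathbb T^1$ and $N_l=2^lN_0$, where $4$ divides $N_0$. Let $Z_l=(2\pi/N_l)\mathbb Z$ and $h_l=\pi/N_l$, and use the interpolation rule. Put*
$$s_1=\frac{\pi^2\gamma^2}{6\ln2}=\frac{16}{9}\kappa\gamma^2 .$$
*There is an absolute constant $C$ such that the following holds for $\gamma\ge C$. Every trigonometric polynomial has $\|e_L\|=O(h_L^{s_1-C})$, and $f(x)=\cos(N_0x/4)$ has $\|e_L\|\ge c\,h_L^{s_1+C}$.*

The error floor of a single level on this grid is of size $e^{-\pi^2\gamma^2/2}$. The pyramid gains only the cube root of that factor per level.

### 3.4 Generalization error and memory requirements

**Theorem 3.6.** *Let $\gamma,\lambda,s_0$ be as in Thm. 3.1(a) or (b), and let $0<s<s_0$. For large $n$, the estimator of Section 2.3 uses $O(n^{d/(2s+d)})$ landmarks and satisfies*
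$$\sup_{\|f\|_{W^s}\le1}\mathbb E\|f-F_L\|_\mu^2\le C\,n^{-2s/(2s+d)} .$$

This is the minimax rate [21]. Conversely, assume (I1) and (I2) on the torus, so that $|Z_L|\asymp h_L^{-d}$. By Thm. 3.4, any estimator in $V_0+\dots+V_L$ that attains this rate at $f\equiv1$ needs
$$|Z_L|\ge c\,n^{\frac{s}{s^\dagger}\cdot\frac{d}{2s+d}} .$$
When $s>s^\dagger$, this is polynomially more than in Thm. 3.6. For fixed $d$ and $\theta$ and large $s$, a ratio $\gamma$ of order $\sqrt s$ is therefore necessary and sufficient for minimax accuracy with $O(n^{d/(2s+d)})$ landmarks.

## 4 Outlook

Our analysis leaves three questions open.

- **(O1)** For $d\ge2$, the extremal landmarks of Thm. 3.2 are separated only with a small $\theta$. For random cover trees on the torus, our results give the order $\Theta(\gamma^2)$ but not its leading constant.
- **(O2)** The convergence results assume a manifold without boundary, and the lower bounds are proved on the torus. Boundaries and junctions between pieces of different dimensions may change the constant.
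- **(O3)** The estimator of Section 2.3 is given $s$ and $d$, and we have not tracked how the constant in (3.1) grows with $\gamma$. Both matter for tuning at moderate depth.

## Appendix A. Preparatory material

### A.1 The Gaussian kernel on a manifold

Let $K_l$ be the integral operator of $k_{r_l}$ on $L^2(\mathcal X)$, and let $G_l=\exp(-r_l^2\Lambda^2/2)$. The inclusion $\iota:\mathcal H_l\to L^2$ satisfies $\iota\iota^*=K_l$. Hence, for $\rho\in L^2$ and any real function $B$ of $\Lambda$ with polynomial growth,
$$\langle K_l\rho,v\rangle_{\mathcal H_l}=\langle\rho,v\rangle,\qquad \|Bv\|^2\le\|BK_lB\|\,\|v\|_{\mathcal H_l}^2\qquad(v\in\mathcal H_l).\tag{A.1}$$

**Lemma A.1.** *For every $m\ge0$,*
$$\|(1+h_l\Lambda)^m(K_l-G_l)(1+h_l\Lambda)^m\|\le C_mh_l,\qquad\|(1+h_l\Lambda)^mv\|\le C_m\|v\|_{\mathcal H_l}.$$

*Proof.* On the torus $K_l=G_l$. On a submanifold we use the semiclassical calculus with parameter $r=r_l$ [24, Ch. 14]. By the functional calculus, $G_l$ belongs to $\Psi^{-\infty}$ and has principal symbol $e^{-|\xi|_x^2/2}$.

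Away from the diagonal, $k_r$ and its derivatives are $O(r^\infty)$. In a chart, the squared ambient distance equals $(x-y)^\top A(x,y)(x-y)$, where $A$ is smooth and $A(x,x)$ is the metric. So near the diagonal $k_r=r^{-d}\Phi(x,y,(x-y)/r)$, with $\Phi$ smooth and Schwartz in its last argument. Taking the Fourier transform in that argument shows that $K_l\in\Psi^{-\infty}$, with the same principal symbol as $G_l$.

Thus $K_l-G_l\in r\Psi^{-\infty}$, which gives the first bound. The second follows from the first and (A.1). ∎

### A.2 Sampling inequalities

We use Beurling's theorem in the following form [2, 15]. Suppose that every point of $\mathbb R^d$ is within distance $1$ of $Z$. If $g$ is bounded and has spectrum in the ball of radius $\Omega<\pi/2$ about the origin, then
$$\|g\|_\infty\le(\cos\Omega)^{-1}\sup_Z|g| .\tag{A.2}$$

**Lemma A.2.** *Assume (I1) and let $0<\Omega<\pi/2$. There is an even integer $N=N(d,\Omega)\ge d$ such that, for all large $l$, every smooth $g$ that vanishes on $Z_l$ satisfies*
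$$\|g\|\le\tfrac12\|(h_l\Lambda/\Omega)^Ng\| .$$

*Proof.* First let $g\in C_c^\infty(\mathbb R^d)$ vanish on a set $Z$ with covering radius at most $1$. Choose $\Omega<\Omega_1<\Omega_2<\pi/2$. Write $g=g_0+g_1$, where $g_0$ contains the frequencies $|\xi|\le\Omega_1$. Let $\varphi$ be a Schwartz function with $\varphi(0)=1$ and spectrum in the ball of radius $\Omega_2-\Omega_1$.

Apply (A.2) to $g_0\varphi(\cdot-x)$. Since $g_0=-g_1$ on $Z$, Sobolev's inequality gives
$$|g_0(x)|\le C\|g_1\varphi(\cdot-x)\|_\infty\le C\|g_1\varphi(\cdot-x)\|_{W^d}.$$
Squaring and integrating in $x$, we obtain, for every even $N\ge d$,
$$\|g\|\le C\|g_1\|_{W^d}\le C'\Omega_1^{-N}\|\Delta^{N/2}g\| ,$$
with $C'$ independent of $N$. Fix $N$ with $C'(\Omega/\Omega_1)^N\le1/4$. By scaling, a zero set with covering radius at most $h$ gives
$$\|g\|\le\tfrac14(h/\Omega)^N\|\Delta^{N/2}g\|.\tag{A.3}$$

Now cover $\mathcal X$ by finitely many charts in which the metric is within $\epsilon$ of the Euclidean one. Take smooth subordinate functions with $\sum\chi_i^2=1$. For large $l$, the function $\chi_ig$, extended by zero to $\mathbb R^d$, has a zero set with covering radius at most $(1+C\epsilon)h_l$.

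Apply (A.3) to each $\chi_ig$ and sum the squares. The leading coefficients of the Euclidean and Riemannian operators $\Delta^{N/2}$ differ by $O(\epsilon)$, and the commutators with $\chi_i$ have order $N-1$. For a sufficiently small fixed $\epsilon$, this gives
$$\|g\|\le\tfrac13\|(h_l\Lambda/\Omega)^Ng\|+Ch_l^N\|g\|_{W^{N-1}} .$$
The last term is at most $Ch_l(\|g\|+\|(h_l\Lambda)^Ng\|)$, and it is absorbed for large $l$. ∎

The next lemma is a standard Ingham-type inequality; see [11].

**Lemma A.3.** *There are $R,A\ge1$, depending only on $d$, with the following property. Let $0<h\le1$, let $Z\subset\mathbb T^d$ be $h$-separated, and put $\nu(\omega)=\sum_{z\in Z}\alpha_ze^{-i\omega\cdot z}$. Then for every $\xi\in\mathbb R^d$,*
$$A^{-1}h^{-d}|\alpha|^2\le\sum_{\omega\in\mathbb Z^d,\ |\omega-\xi|\le R/h}|\nu(\omega)|^2\le A\,h^{-d}|\alpha|^2 .$$

*Proof.* For smooth even $\varphi$ supported in the open unit ball, Poisson summation and the separation give
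$$\sum_\omega\widehat\varphi(h(\omega-\xi))\,|\nu(\omega)|^2=(2\pi/h)^d\varphi(0)|\alpha|^2 .$$
Let $\psi\ge0$ be an even bump function supported in the open ball of radius $1/2$. For the lower bound take $\varphi=(R^2+\Delta)(\psi*\psi)$, with $R$ so large that $\varphi(0)>0$. Its transform is bounded, and is non-positive outside the ball of radius $R$. For the upper bound take $\varphi=(\psi*\psi)(R\,\cdot)$. Its transform is non-negative, and is bounded away from zero on that ball. ∎

### A.3 Stability of one level

Put $[u,v]=\langle u,v\rangle_\mu+\lambda\langle u,v\rangle_{\mathcal H_l}$. The normal equations of (2.1) are
$$[S_le,v]=\langle e,v\rangle_\mu\qquad(v\in V_l).\tag{A.4}$$
Taking $v=S_le$ gives, for the ridge rule,
$$[S_le,S_le]+\|e-S_le\|_\mu^2\le\|e\|_\mu^2 .\tag{A.5}$$

**Lemma A.4.** *Assume (I2) and let $\sigma>d/2$. Then $\|I_le\|_{\mathcal H_l}\le C\|(1+h_l\Lambda)^\sigma e\|$.*

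*Proof.* The Gram matrix of $k_{r_l}$ on $Z_l$ has smallest eigenvalue at least $ch_l^{-d}$. This follows from [22, Cor. 12.4] in $\mathbb R^D$, and from Lemma A.3 on the torus. Hence $\|I_le\|_{\mathcal H_l}^2\le Ch_l^d\sum_{z\in Z_l}|e(z)|^2$. Now apply the scaled Sobolev inequality on disjoint balls of radius comparable to $h_l$ around the landmarks. ∎

## Appendix B. Proofs

Throughout, "large $l$" means beyond a threshold that does not depend on the landmarks or on the function being fitted.

### B.1 From contraction to convergence

**Lemma B.1.** *Suppose that norms $\|\cdot\|_l$ satisfy $c\|e\|\le\|e\|_l\le C\|(1+h_l\Lambda)^me\|$ for a fixed $m$. Suppose also that, for some $q<1$, all large $l$ and all smooth $e$,*
$$\|e-S_le\|_l\le q\,\|e\|_{l-1}.\tag{B.1}$$
*Then (3.1) holds for $0<s<\log_2(1/q)$. For the interpolation rule, we require in addition (I2) and $s>d/2$.*

*Proof.* Let $f_l=\mathbb 1(h_l\Lambda\le1)f$ and $t_l=f_l-F_l$. These functions are smooth, and
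$$t_l=(t_{l-1}-S_lt_{l-1})+(f_l-f_{l-1})-S_l(f-f_{l-1}).\tag{B.2}$$
We have $\|(1+h_l\Lambda)^s(f-f_{l-1})\|\le Ch_l^s\|f\|_{W^s}$. The second term in (B.2) has spectrum in $h_l\Lambda\le1$. The third is controlled by Lemma A.1 together with (A.5) or Lemma A.4. Therefore, for large $l$,
$$\|t_l\|_l\le q\|t_{l-1}\|_{l-1}+Ch_l^s\|f\|_{W^s}.$$
The same stability estimates give $\|t_l\|_l\le C\|f\|_{W^s}$ at the finitely many earlier levels. Since $q<2^{-s}$, summing a geometric series gives $\|t_L\|_L\le Ch_L^s\|f\|_{W^s}$. Finally, $f-F_L=t_L+(f-f_L)$. ∎

### B.2 Proof of Thm. 3.1(a)

Write $S=S_l$, $h=h_l$, $r=r_l$ and $E=[Se,Se]$. Let $z(y)$ be a landmark nearest to $y$, chosen measurably, and define
$$v(x)=\int k_r(x,z(y))\,e(y)\,dy,\qquad b(x)=\int k_r(x,z(y))\,dy .$$
Then $v\in V_l$. Since $|z(y)-y|\le r/\gamma$, we have $b\ge c$. For the same reason, both $k_r(x,z(y))$ and $k_r(z(x),z(y))$ are at most $Ck_{2r}(x,y)$. Schur's test gives $[v,v]\le C\|e\|^2$, and Cauchy–Schwarz gives
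$$\|v-be\|^2\le C\iint k_{2r}(x,y)|e(x)-e(y)|^2\,dx\,dy\le Ch^2\|e\|_{W^1}^2 .$$
By (A.4),
$$c\|e\|^2-Ch\|e\|\|e\|_{W^1}\le\langle e,v\rangle_\mu=[Se,v]\le C\sqrt E\,\|e\| .$$
For large $l$ it follows that
$$\|e\|_\mu^2\le C\big(E+h^2\|\nabla e\|^2\big).\tag{B.3}$$

Lemma A.1 gives $h^2\|\nabla Se\|^2\le C_2E$ for some $C_2$. Put $\eta=1/(4C_2)$ and $\|e\|_l^2=\|e\|_\mu^2+\eta h_l^2\|\nabla e\|^2$. Using (A.5) and $h_{l-1}=2h$, we find
$$\begin{aligned}\|e-Se\|_l^2&\le\|e\|_\mu^2-E+2\eta h^2\|\nabla e\|^2+2\eta C_2E\\&=\|e\|_{l-1}^2-\tfrac12E-2\eta h^2\|\nabla e\|^2 .\end{aligned}$$
By (B.3), the right-hand side is at most $(1-c)\|e\|_{l-1}^2$. Lemma B.1 completes the proof. ∎

### B.3 Proof of Thm. 3.1(b) and (c)

Put $a=\Omega^2\gamma^2/2$, $\lambda=e^{-a}$ and $U=h_l\Lambda/\Omega$, so that $G_l=e^{-aU^2}$. Assume $a>N$, with $N$ from Lemma A.2. For a number $T\ge2$ to be fixed in Step 4, define
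$$w(u)=1\quad(u\le1),\qquad w(u)=\exp\Big(a\int_1^u\min(t,T)^2\,\frac{dt}t\Big)\quad(u\ge1).$$
This weight has polynomial growth and equals $e^{a(u^2-1)/2}$ on $[1,T]$. For all $u\ge1$,
$$u^a\le w(u)\le e^{a(u^2-1)/2},\qquad w(u)\le e^{-3a/2}w(2u).\tag{B.4}$$
Set $\|e\|_l=\|w(U)e\|$, so that $\|e\|_{l-1}=\|w(2U)e\|$. On $\mathcal H_l$ we also use the norm $\|v\|_*^2=\|v\|^2+\lambda\|v\|_{\mathcal H_l}^2$.

In this proof, $C$ depends only on $p_\pm$, and $o(1)$ refers to $l\to\infty$ with everything else fixed. In particular, $[v,v]$ and $\|v\|_*^2$ agree up to a factor $C$.

**Step 1: high frequencies.** Let $P=\mathbb 1(U>1)$ and $B=w(U)P$. By (B.4) and Lemma A.1, $\|BK_lB\|\le\lambda+o(1)$. Hence (A.1) gives, for large $l$ and $v\in\mathcal H_l$,
$$\|Pv\|_l^2\le2\lambda\|v\|_{\mathcal H_l}^2,\qquad\|v\|_l^2\le2\|v\|_*^2 .\tag{B.5}$$
If $g\in\mathcal H_l$ vanishes on $Z_l$, then Lemma A.2 and (B.4) give $\|g\|\le\frac12\|g\|+\frac12\|Pg\|_l$. Therefore
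$$\|g\|_*^2\le3\lambda\|g\|_{\mathcal H_l}^2.\tag{B.6}$$

**Step 2: functions in the range of $K_l$.** Let $\phi=K_l\rho$ with $\rho\in L^2$, and put $\beta=\lambda\|w(U)^{-1}\rho\|$. We claim that, for both rules,
$$\|\phi-S_l\phi\|_*\le C\beta.\tag{B.7}$$
By (A.1) and (B.5),
$$\lambda|\langle\phi,v\rangle_{\mathcal H_l}|=\lambda|\langle\rho,v\rangle|\le\sqrt2\,\beta\|v\|_*\qquad(v\in\mathcal H_l).$$
The function $g=\phi-I_l\phi$ vanishes on $Z_l$, so it is orthogonal to $V_l$ in $\mathcal H_l$. By (B.6),
$$\|g\|_*^2\le3\lambda\langle\phi,g\rangle_{\mathcal H_l}\le3\sqrt2\,\beta\|g\|_* .$$
This proves (B.7) for interpolation. For the ridge rule, let $v=I_l\phi-S_l\phi\in V_l$. By (A.4),
$$[v,v]=[\phi-S_l\phi,v]-[g,v]=\lambda\langle\phi,v\rangle_{\mathcal H_l}-[g,v]\le C\beta\|v\|_* .$$
Since $\phi-S_l\phi=g+v$, (B.7) follows.

**Step 3: decomposition of a residual.** Given a smooth $e$, put $e'=\mathbb 1(U>T)e$ and $\rho=G_l^{-1}(e-e')$. Then
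$$e=K_l\rho+e'+e'',\qquad e''=(G_l-K_l)\rho .$$
For this $\rho$ we have $\beta=\|M(U)(e-e')\|$, where $M(u)=e^{a(u^2-1)}/w(u)$. Direct substitution gives
$$\frac{M(u)}{w(2u)}=\begin{cases}e^{a(u^2-1)},&0\le u\le\frac12,\\ e^{-a(u^2+1/2)},&\frac12\le u\le1,\\ w(u)/w(2u),&1\le u\le T.\end{cases}$$
Each expression is at most $e^{-3a/4}$, and equality holds at $u=1/2$. Together with (B.4), Lemma A.1 and $\|\rho\|\le e^{aT^2}\|e\|$, this yields
$$\beta\le e^{-3a/4}\|e\|_{l-1},\qquad\|e'\|_l\le e^{-3a/2}\|e\|_{l-1},\qquad\|e''\|_l\le o(1)\|e\|_{l-1}.\tag{B.8}$$

**Step 4: the remainder.** For the ridge rule take $T=2$. By (A.5),
$$\|S_l(e'+e'')\|_*\le C(\|e'\|_l+\|e''\|_l).$$
For interpolation, Lemmas A.1 and A.4 give $\|I_lg\|_*\le A_1\|(1+U)^dg\|$ for smooth $g$, with $A_1$ independent of $T$ and $l$. Since $a>d$, we can choose $T$ with $A_12^dT^{d-a}\le1$. Then (B.4) gives
$$\|I_le'\|_*\le\|e'\|_l,\qquad\|I_le''\|_*\le2^dA_1\|e''\|_l .$$

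In both cases, (B.5), (B.7) and (B.8) now give, for large $l$,
$$\|e-S_le\|_l\le C_1e^{-3a/4}\|e\|_{l-1},$$
where $C_1$ depends only on $p_\pm$. For $\gamma\ge\gamma_0$ the factor is less than one. Lemma B.1 then applies with $s_0=3a/(4\ln2)-\log_2C_1$. ∎

### B.4 Proof of Thm. 3.2

We place the landmarks on zeros of a trigonometric polynomial. This produces linear functionals of the residual that no element of $V_l$ can change.

**The landmarks.** Let $J=\max(2,\lceil\gamma^2\rceil)$ and
$$Q(t)=\sum_{|j|\le J}Q_je^{ijt}:=2\cos Jt+J^{-2}\sum_{|j|<J}e^{ijt}.$$
This function is real and even, with $Q_j\ge J^{-2}$ and $\sum Q_j^2\le3$. Its second term has modulus less than $2/J$. For an integer $j$, the first term has opposite signs and modulus at least $2/J$ at the two points $\pi(j+\frac12)/J\pm\pi/(2J^2)$. Hence $Q$ vanishes on a $2\pi$-periodic set $Y$ whose consecutive gaps lie between $\frac\pi J(1-\frac1J)$ and $\frac\pi J(1+\frac1J)$.

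Choose $(\omega_0,\omega')\in\mathbb Z\times\mathbb Z^{d-1}$ with $\widehat f(\omega_0,\omega')\ne0$. For $\omega\in\mathbb Z$, abbreviate $\widehat e(\omega,\omega')$ to $\widehat e(\omega)$. Put
$$m_l=\max\Big(|\omega_0|,\ \Big\lceil\frac{\pi(1+1/J)^2}{2Jh_l}\Big\rceil\Big),\qquad Z_l=\{x_1\in\mathbb T^1:m_l(x_1-\tau_l)\in Y\}\times Z_l' .$$
Here $Z_l'$ is the coarsest uniform grid in $\mathbb T^{d-1}$ with covering radius at most $h_l/(J+1)$; it is omitted if $d=1$. The shift $\tau_l$ is chosen below.

The first factor has covering radius at most $h_lJ/(J+1)$, so (I1) holds. Since $m_lh_l$ is bounded, (I2) holds for some $\theta>0$.

**The conserved functionals.** For integers $b\in(-m_l/2,m_l/2]$, define
$$\ell_{b,\tau}(e)=\sum_{|j|\le J}Q_j\,e^{ijm_l\tau}\exp\big(r_l^2(b+jm_l)^2/2\big)\,\widehat e(b+jm_l).$$
Then $\ell_{b,\tau}(k_{r_l}(\cdot,z))$ is a multiple of $Q(m_l(z_1-\tau))$. Thus $\ell_{b,\tau_l}$ vanishes on $V_l$.

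The frequencies $b+jm_l$ run exactly once through the integers in $(-M_l,M_l]$, where $M_l=(J+\frac12)m_l$. Put
$$\Psi_l(e)=\sum_{-M_l<\omega\le M_l}\exp(r_l^2\omega^2)\,|\widehat e(\omega)|^2 .$$
By Parseval's identity, the mean over $\tau\in[0,2\pi]$ of $\sum_b|\ell_{b,\tau}(e_{l-1})|^2$ is at least $J^{-4}\Psi_l(e_{l-1})$. Because the rule is sequential, $e_{l-1}$ does not depend on $\tau_l$. We can therefore choose $\tau_l$ so that the sum is at least its mean.

Whichever $v_l\in V_l$ is then selected, Cauchy–Schwarz gives
$$3\Psi_l(e_l)\ge\sum_b|\ell_{b,\tau_l}(e_l)|^2=\sum_b|\ell_{b,\tau_l}(e_{l-1})|^2\ge J^{-4}\Psi_l(e_{l-1}).$$

**Iteration.** Since $M_{l+1}\ge M_l$ and $r_{l+1}=r_l/2$,
$$\Psi_{l+1}(e)\ge\exp\big(-\tfrac34r_l^2M_l^2\big)\Psi_l(e).$$
Also $\Psi_0(f)>0$, because $|\omega_0|<M_0$. It follows that
$$\Psi_L(e_L)\ge\Psi_0(f)\,(3J^4)^{-L-1}\exp\Big(-\frac34\sum_{l<L}r_l^2M_l^2\Big).$$
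As $l\to\infty$,
$$r_l^2M_l^2\longrightarrow\frac{\pi^2\gamma^2}4\Big(1+\frac1J\Big)^4\Big(1+\frac1{2J}\Big)^2\le\frac{\pi^2\gamma^2}4+C ,$$
with $C$ absolute. In particular, the weights in $\Psi_L$ are bounded uniformly in $L$, so $\|e_L\|^2\ge c_f\Psi_L(e_L)$. Taking square roots gives
$$\|e_L\|\ge c_f\exp\Big(-L\Big(\frac{3\pi^2\gamma^2}{32}+C\ln(2+\gamma)\Big)\Big).\qquad∎$$

### B.5 Proof of Thm. 3.4

We show that every sum of levels has a band of frequencies, outside the spectrum of $f$, in which one level dominates all the others.

Replacing $(h_l,\gamma)$ by $(\theta h_l,\gamma/\theta)$, we may assume $\theta=1$. Let $v=v_0+\dots+v_L$, where $v_j\in V_j$ has coefficient vector $\alpha^{(j)}$. Put $b_j=h_j^{-d/2}|\alpha^{(j)}|$. Then
$$\widehat v_j(\omega)=e^{-r_j^2|\omega|^2/2}\,\nu_j(\omega),$$
with $\nu_j$ as in Lemma A.3. Covering $\mathbb Z^d$ by balls of radius $R/h_j$ shows that $\|v_j\|\le Cb_j$.

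Let $\Gamma$ be the set of integer points in any ball of radius $R/h_l$. By Lemma A.3, with constants depending only on $d$,
$$\|\nu_l\|_{\ell^2(\Gamma)}\ge c_3b_l,\qquad\|\nu_j\|_{\ell^2(\Gamma)}\le C_32^{d|l-j|/2}b_j.\tag{B.9}$$

**Choice of the level.** Let $\sigma=C_4(1+\gamma^2)$, where $C_4\ge400R^2$ is a large constant depending only on $d$. Choose $\sigma_0\ge\sigma$ so that $\widehat f(\omega)=0$ whenever $r_0^2|\omega|^2/2\ge\sigma_0$. Put
$$\sigma_j=\max(\sigma,2^{-j}\sigma_0),\qquad\beta_j=\exp(\sigma_0+\dots+\sigma_{j-1}),\qquad\beta_0=1 .$$
Note that $\sigma_j/2\le\sigma_{j+1}\le\sigma_j$. Let $l\le L$ maximize $\beta_lb_l$.

**Choice of the band.** Write $y(\omega)=r_l^2|\omega|^2/2$. The shell $\sigma_l\le y\le\frac76\sigma_l$ has width greater than $\sqrt\sigma/(10r_l)\ge2R/h_l$. It therefore contains a ball of radius $R/h_l$, and we let $\Gamma$ be the set of integer points in that ball. Since $\sigma_l/r_l^2\ge\sigma_0/r_0^2$, we have $\widehat f=0$ on $\Gamma$. Moreover,
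$$e^y\,\widehat v=\nu_l+\sum_{j\ne l}e^{(1-4^{l-j})y}\,\nu_j .$$

We claim that, on $\Gamma$,
$$e^{(1-4^{l-j})y}\,b_j\le e^{-\sigma|l-j|/8}\,b_l\qquad(j\neq l).\tag{B.10}$$
Since $b_j\le b_l\beta_l/\beta_j$, it suffices to bound the exponent $(1-4^{l-j})y+\ln(\beta_l/\beta_j)$.

- For $j=l-i$ with $i\ge1$, it is at most $-(4^i-1)\sigma_l+(2^{i+1}-2)\sigma_l=-(2^i-1)^2\sigma_l$.
- For $j=l+1$, it is at most $\frac34\cdot\frac76\sigma_l-\sigma_l=-\sigma_l/8$.
- For $j=l+i$ with $i\ge2$, it is at most $\frac76\sigma_l-\frac32\sigma_l-(i-2)\sigma\le-i\sigma/8$.

This proves (B.10). By (B.9) and (B.10), if $C_4$ is large enough,
$$\|e^y\widehat v\|_{\ell^2(\Gamma)}\ge\Big(c_3-2C_3\sum_{i\ge1}2^{di/2}e^{-i\sigma/8}\Big)b_l\ge\frac{c_3}2b_l .$$
Since $y\le7\sigma_0/6$ and $\widehat f=0$ on $\Gamma$, we conclude that $\|f-v\|\ge c_fb_l$.

**Conclusion.** We may assume $\|f-v\|\le\|f\|/2$. Then
$$\tfrac12\|f\|\le\|v\|\le C\sum_jb_j\le C\beta_lb_l\sum_j\beta_j^{-1}\le C\beta_Lb_l .$$
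Finally $\beta_L\le e^{2\sigma_0+\sigma L}$, so $\|f-v\|\ge c_fe^{-\sigma L}$. This is the claim with $s^\dagger=\sigma/\ln2$. ∎

### B.6 Proof of Prop. 3.5

At level $l$, label the frequency $\omega$ by $u=2\omega/N_l$, and put $a=\pi^2\gamma^2/8$. The Gaussian has Fourier coefficients $e^{-au^2}$. The map $e\mapsto e-I_le$ acts separately on each class $u+2\mathbb Z$. Its matrix entry from $u$ to $u'$ is
$$\mathbb 1(u'=u)-\chi(u'),\qquad\chi(u')=\frac{e^{-au'^2}}{\sum_je^{-a(u'+2j)^2}} .$$
Use the norm $\|e\|_l=\sum e^{4a|u|/3}|\widehat e|$. In the same labels, $\|e\|_{l-1}$ has weight $e^{8a|u|/3}$. We bound the column sums of the matrix with these weights. All constants $C$ below are absolute, and $a$ is large.

**Upper bound.** Let $|u|\le1$ and $u'\ne u$. The weighted entry is at most
$$\exp\Big(a\big(u^2-u'^2+\tfrac43|u'|-\tfrac83|u|\big)\Big).\tag{B.11}$$
Here $|u'|\ge2-|u|$. The exponent equals $-4a/3$ at $|u'|=2-|u|$, and decreases at rate at least $2a/3$ beyond that point. The diagonal entry is $\sum_{u'\ne u}\chi(u')$, and it carries a smaller weight than the other entries. So the column sum is at most $Ce^{-4a/3}$.

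This also shows that $\sum_{u'}\chi(u')e^{4a|u'|/3}\le Ce^{4a/3}$ on every class. Hence a column with $|u|>1$ has sum at most $Ce^{-4a|u|/3}$. Altogether $\|e_l\|_l\le Ce^{-4a/3}\|e_{l-1}\|_{l-1}$. Since $4a/3=s_1\ln2$, this proves the upper bound.

**Lower bound.** We follow a single frequency, starting from $u=1/2$ at level $0$. If $\frac12\le|u|\le\frac34$, pass to $u^*=u-2\operatorname{sgn}u$. At the next level its label is $u^*/2$, whose modulus again lies in $[\frac12,\frac34]$. Its class at that level is $u^*+4\mathbb Z$ in the current labels, and is contained in $u+2\mathbb Z$.

Let $x$ be the weighted modulus of the coefficient being followed, and let $y$ be the weighted sum over the rest of its class. Let $x',y'$ be the same quantities one level later.

The weighted entry from $u$ to $u^*$ has modulus at least $\frac12e^{-4a/3}$. The other points of $u+2\mathbb Z$ have modulus at least $5/4$, so their column sums are at most $Ce^{-5a/3}$. The other points of $u^*+4\mathbb Z$ have modulus at least $5/2$, so by (B.11) the entries from $u$ to them sum to at most $Ce^{-5a/3}$. Therefore
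$$x'\ge\tfrac12e^{-4a/3}x-Ce^{-5a/3}y,\qquad y'\le Ce^{-5a/3}(x+y).$$
For $f=\cos(N_0x/4)$ we start with $x>0$ and $y=0$. For large $a$, the condition $y\le x$ is preserved and $x'\ge\frac14e^{-4a/3}x$. The weight of the followed frequency stays bounded, so $\|e_L\|\ge c\,(e^{-4a/3}/4)^L$. ∎

### B.7 Proof of Thm. 3.6

The choice of $L$ gives $h_L^{-d}\asymp n\delta^2=n^{d/(2s+d)}$ and $h_L^s\asymp\delta$. The landmarks satisfy (I2), so their total number is $O(h_L^{-d})$.

**One level.** We compare (2.2) with (2.1) by the operator argument of [20]. Condition on the landmarks and the earlier batches. Write $e=e_{l-1}$ and $\zeta_l=v_l-S_le$. Let $\phi_i$ be the orthogonal projection of $k_{r_l}(\cdot,x_i)$ onto $V_l$ in $\mathcal H_l$. Let $\Sigma v=n_l^{-1}\sum_iv(x_i)\phi_i$, which is a positive semidefinite operator on $V_l$. The normal equations give
$$(\Sigma+\lambda)\zeta_l=\frac1{n_l}\sum_i\big((e-S_le)(x_i)+\varepsilon_i\big)\phi_i-\lambda S_le .$$
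By (A.4), the right-hand side is a centred average of independent terms. Using $\|\phi_i\|_{\mathcal H_l}^2\le Ch_l^{-d}$ and (A.5), we obtain the conditional bound
$$\mathbb E\|\zeta_l\|_{\mathcal H_l}^2\le\frac{C}{n_lh_l^d}\big(1+\|e\|_\mu^2\big)\le C\delta^2\big(1+\|e\|_\mu^2\big).\tag{B.12}$$

**All levels.** From now on, condition only on the landmarks. Put $E_l=(\mathbb E\|e_l\|_\mu^2)^{1/2}$. By (A.5), Lemma A.1 and (B.12),
$$1+E_l\le(1+C\delta)(1+E_{l-1}).$$
Since $L\delta\to0$, we have $E_l\le C$ and $\mathbb E\|\zeta_l\|_{\mathcal H_l}^2\le C\delta^2$ for all $l\le L$. This holds for any landmarks.

Suppose that (I1) holds, and use the norms of Section B.2 or B.3. Identity (B.2) acquires the extra term $-\zeta_l$. Hence $A_l=(\mathbb E\|t_l\|_l^2)^{1/2}$ is bounded at the initial levels, and thereafter satisfies
$$A_l\le qA_{l-1}+Ch_l^s+C\delta .$$
Since $q<2^{-s}$, it follows that $E_L\le C(h_L^s+\delta)\le C\delta$.

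**The landmarks.** Each of the first $\lfloor n/2\rfloor$ inputs lies within $\theta h_l$ of $Z_l$. Thus (I1) holds at all levels $l\le L$ if these inputs have covering radius at most $(1-\theta)h_L$. By a union bound over a net, this fails with probability at most
$$Ch_L^{-d}\exp(-cnh_L^d)=o(\delta^2).$$
On that event we use $E_L\le C$. Therefore $\mathbb E\|f-F_L\|_\mu^2\le C\delta^2$. ∎
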